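\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Exact Complexity of Gradient and Monotone Flows with Locally $\alpha$-H\"older Continuous Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Flows with H\"older Continuous Vector Fields}
\institute{}
\maketitle

\begin{abstract}
We determine the smallest error with which the flow of a monotone, locally $\alpha$-H\"older continuous vector field ($0<\alpha<1$) can be computed from $N$ evaluations, uniformly in the dimension. It has exact order $N^{-r}$, and the formula for $r$ changes at $\alpha=1/3$. For $\alpha\ge1/3$, we have $r=1$ for deterministic methods and $r=(1+5\alpha)/(2+2\alpha)$ for randomized methods, whether or not the field is a gradient. For $\alpha\le1/3$, we have $r=(1+3\alpha)/2$ for gradients and $r=(1+\alpha)/(2-2\alpha)$ for general monotone fields, whether or not the method is randomized. The lower bounds hold for all algorithms and persist under strong convexity.
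\end{abstract}

\section{Introduction}

Let $F:\Rn\to\Rn$ be continuous and monotone with a parameter $\mu\ge0$, meaning that
\begin{equation}\label{eq:mono}
\ip{F(x)-F(y),x-y}\ge\mu\norm{x-y}^2
\end{equation}
for all $x,y\in\Rn$, where $\norm{\,\cdot\,}$ is the Euclidean norm. The main example is the gradient of a $\mu$-strongly convex function $f$. We ask how many evaluations of $F$ are needed to solve
\begin{equation}\label{eq:flow}
u'(t)=-F(u(t))\quad(0\le t\le T),\qquad u(0)=u_0,
\end{equation}
when $F$ is not Lipschitz continuous. We use the smoothness class of Chen, Kelley, and Wang \cite{CKW25}.

\begin{definition}
We write $F\in\cH(\alpha,\beta,\delta)$ if $\norm{F(x)-F(y)}\le\beta\norm{x-y}^\alpha$ whenever $\norm{x-y}\le\delta$. The class $\cM$ consists of all $F\in\cH(\alpha,\beta,\delta)$ that satisfy \eqref{eq:mono} and $\norm{F(u_0)}\le M$. The class $\cG$ consists of all gradients $F=\nabla f$ in $\cM$.
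\end{definition}

\begin{definition}
An \emph{algorithm with $N$ evaluations} chooses $N$ points adaptively and receives $F$ at each of them. For the class $\cG$ it also receives $f$. It then returns a function $\hat u$ on $[0,T]$. Its choices are arbitrary measurable functions of the information received and, if it is randomized, of a random seed. The \emph{$N$th minimal error} is
\[
e_N=\sup_n\ \inf_{\text{algorithms}}\ \sup_F\ \sup_{0\le t\le T}\big(\bE\norm{\hat u(t)-u(t)}^2\big)^{1/2}.
\]
\end{definition}

For Lipschitz continuous fields, the optimal orders of convergence are $1$ for deterministic algorithms and $3/2$ for randomized ones \cite{Kac84,HM08}. Less is known for $\alpha<1$. It is shown in \cite[Theorem 1]{CKW25} that gradient descent, viewed as the forward Euler method, follows a strongly convex gradient flow with order $\alpha$. Czy\.zewska et al.\ \cite{CMP22} obtain the same order in the state exponent under a one-sided Lipschitz condition, under which order $1/2$ is also classical \cite{LV98}. Bochacik et al.\ \cite{BFP26} study a randomized Euler method in that setting and gain one half in the order associated with the regularity in time. The backward Euler method has order $1$ for convex gradient flows \cite{NSV00}, but this does not count the cost of the implicit steps. We are not aware of a published determination of the optimal order on $\cM$ or $\cG$ for any $\alpha\in(0,1)$.

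We determine it for every such $\alpha$, for both classes, and for both kinds of algorithms.

\begin{theorem}\label{thm:main}
Fix $0<\alpha<1$, positive $\beta,\delta,M,T$, and $0\le\mu<\beta\delta^{\alpha-1}$. There are constants $c,C>0$, depending only on these parameters, such that
\[
cN^{-r}\le e_N\le CN^{-r}\qquad\text{for all }N\ge1,
\]
where $r$ is given by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
class & algorithms & $0<\alpha\le1/3$ & $1/3\le\alpha<1$\\
\hline
$\cM$ & deterministic & $(1+\alpha)/(2-2\alpha)$ & $1$\\
$\cM$ & randomized & $(1+\alpha)/(2-2\alpha)$ & $(1+5\alpha)/(2+2\alpha)$\\
$\cG$ & deterministic & $(1+3\alpha)/2$ & $1$\\
$\cG$ & randomized & $(1+3\alpha)/2$ & $(1+5\alpha)/(2+2\alpha)$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold even if only the point $u(T)$ is requested.
\end{theorem}

The restriction on $\mu$ only excludes a borderline case, since $\cM$ is empty when $\mu>\beta\delta^{\alpha-1}$. Every entry of the table exceeds $\max\{\alpha,1/2\}$. In particular, deterministic methods lose no order when Lipschitz continuity is weakened to H\"older continuity with exponent $1/3$.

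The theorem also limits the strategy of \cite[Section 4]{CKW25}, which reaches the minimizer of $f$ by following the flow. Following the flow to accuracy $\varepsilon$ needs $\Omega(\varepsilon^{-2/(1+3\alpha)})$ evaluations. For $\mu>0$, universal methods locate the minimizer with $O(\log(\varepsilon^{-1})\varepsilon^{-2(1-\alpha)/(1+3\alpha)})$ evaluations \cite{Nes15,CKW26}. Thus the trajectory is polynomially harder to compute than its limit.

The main new tool is a regularity estimate in Section \ref{sec:reg}. In mean square, the velocity of a monotone flow is smoother than the field that drives it, and so are the velocities of suitable discretizations. The lower bounds hide a separate hard problem in each short stretch of the trajectory, or use a nonsymmetric variant of a smoothed maximum. Borrowed ingredients are credited where they are used.

\begin{example}
Let $F(u)=Au+u_+^\alpha-b$, with the power taken componentwise and $A+A^\top$ positive definite. For symmetric $A$ this is the test problem of \cite{CKW25}, which comes from a reaction--diffusion equation. For $\alpha=1/2$, the earlier estimates give accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations. Theorem \ref{thm:main} gives $O(\varepsilon^{-1})$, or $O(\varepsilon^{-6/7})$ with randomization. For $\alpha=1/5$ it gives $O(\varepsilon^{-4/3})$, or $O(\varepsilon^{-5/4})$ if $A$ is symmetric.
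\end{example}

\section{Regularity of Flow Equations}\label{sec:reg}

After a translation and a rescaling of time, we assume that $u_0=0$ and $T=1$. The letters $c,C$ denote positive constants that depend only on the parameters of Theorem \ref{thm:main}. Let $F\in\cM$. The upper bounds use \eqref{eq:mono} only with $\mu=0$.

By Peano's theorem and monotonicity, \eqref{eq:flow} has a unique solution. The distance $\norm{u(t+\sigma)-u(t)}$ is nonincreasing in $t$, so $g(t):=F(u(t))$ satisfies $\norm{g(t)}\le M$. Subdividing a segment gives $\norm{F(x)-F(y)}\le C(\norm{x-y}^\alpha+\norm{x-y})$. Hence $F$ grows at most linearly and is $\alpha$-H\"older continuous on bounded sets. By Young's inequality there is a constant $L_0$ such that, for all $L\ge L_0$,
\begin{equation}\label{eq:lip}
\norm{F(x)-F(y)}\le L\norm{x-y}+R_L,\qquad R_L=CL^{-\alpha/(1-\alpha)}.
\end{equation}

Our first lemma says that $F$ is almost affine between two points at which monotonicity is almost an equality. Its first step is the transportation formula of \cite{BSS99}.

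\begin{lemma}\label{le:three}
Let $L\ge L_0$, $x_0,x_1,x_2\in\Rn$, and $E=\ip{F(x_2)-F(x_0),x_2-x_0}$. Then
\[
\norm{F(x_0)-2F(x_1)+F(x_2)}\le L\norm{x_0-2x_1+x_2}+2\sqrt{LE}+6R_L.
\]
\end{lemma}

\begin{proof}
Put $\bar x=(x_0+x_2)/2$, $w=(F(x_0)+F(x_2))/2$, and $d=w-F(\bar x)$. For any $z$, averaging $\ip{F(z)-F(x_i),z-x_i}\ge0$ over $i=0,2$ gives
\[
\ip{F(z)-w,z-\bar x}\ge-E/4.
\]
Take $z=\bar x+d/(2L)$. Since $\norm{F(z)-F(\bar x)}\le\norm d/2+R_L$, we obtain $\norm d^2\le LE+2R_L\norm d$. Thus $\norm d\le\sqrt{LE}+2R_L$. The left side of the assertion is at most $2\norm d+2\norm{F(\bar x)-F(x_1)}$, and \eqref{eq:lip} completes the proof.
\qed
\end{proof}

Let $K\ge4$ be an integer, $\tau=1/K$, $t_k=k\tau$, and $I_k=[t_k,t_{k+1})$. For a possibly random function $\phi$, write
\[
\tn\phi^2=\bE\int\norm{\phi(t)}^2\rmd t,\qquad \Delta_\sigma\phi(t)=\phi(t+\sigma)-\phi(t).
\]
Integrals are over the domain of the integrand. If $\phi$ is defined on $[0,1]$, this is $[0,1-\sigma]$ for $\Delta_\sigma\phi$ and $[0,1-2\sigma]$ for $\Delta_\sigma^2\phi$. Set
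\[
\gamma=\min\Big\{\frac{\alpha}{1-\alpha},\frac{2\alpha}{1+\alpha}\Big\}.
\]
The two expressions agree at $\alpha=1/3$. Note that $\alpha<\gamma<1$ and $\gamma\le\alpha+1/2$.

The next lemma concerns an approximate trajectory whose defects are bounded in terms of its own regularity. It shows that such a trajectory has regularity $\gamma$.

\begin{lemma}\label{le:reg}
Let $\Sigma$ be either $(0,1)$ or $\{\tau,2\tau,\dots,1-\tau\}$. Let $z,W:[0,1]\to\Rn$ be possibly random functions, with $W$ Lipschitz continuous. Put $v=F(z)$, $V=-W'$, and
\[
X=1+\sup_{\sigma\in\Sigma}\frac{\tn{\Delta_\sigma v}}{(\sigma+\tau)^\gamma}.
\]
Suppose that $\norm v$ and $\norm V$ are bounded by $C_0$, and that
\begin{equation}\label{eq:defect}
\tn{v-V}\le C_0X\tau^\gamma,\qquad
\tn{\Delta_\sigma(z-W)}\le C_0X(\sigma+\tau)^{1+\gamma}\quad(\sigma\in\Sigma).
\end{equation}
Then $X\le C$, where $C$ may also depend on $C_0$.
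\end{lemma}

\begin{proof}
The number $X$ is finite because $v$ is bounded. Write $\hat\sigma=\sigma+\tau$, and first let $\sigma\in\Sigma$ with $\sigma\le1/2$. We have $\tn{\Delta_\sigma V}\le CX\hat\sigma^\gamma$ and $\Delta_\sigma^2W(t)=-\int_t^{t+\sigma}\Delta_\sigma V$. Together with \eqref{eq:defect}, this gives
\begin{equation}\label{eq:second}
\tn{\Delta_\sigma^2W}+\tn{\Delta_\sigma^2z}\le CX\hat\sigma^{1+\gamma}.
\end{equation}
We claim that
\begin{equation}\label{eq:diss}
\bE\int\ip{\Delta_\sigma v,\Delta_\sigma z}\rmd t\le C\big(\hat\sigma^2+X^2\hat\sigma^{1+2\gamma}\big).
\end{equation}
Split the integrand as
\[
\ip{\Delta_\sigma V,\Delta_\sigma W}+\ip{\Delta_\sigma(v-V),\Delta_\sigma W}+\ip{\Delta_\sigma v,\Delta_\sigma(z-W)}.
\]
The first term is the derivative of $-\frac12\norm{\Delta_\sigma W}^2$. Since $\norm{\Delta_\sigma W}\le C_0\sigma$, its integral is at most $C\sigma^2$. After a shift of the variable, the integral of the second term is
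\[
-\int_\sigma^{1-\sigma}\ip{(v-V)(t),\Delta_\sigma^2W(t-\sigma)}\rmd t+O(\sigma^2),
\]
where the remainder comes from two intervals of length $\sigma$. Applying the Cauchy--Schwarz inequality to this integral and to the third term proves \eqref{eq:diss}.

Now let $\sigma\in\Sigma$ with $\sigma\le1/4$. Apply Lemma \ref{le:three} to $z(t),z(t+\sigma),z(t+2\sigma)$, and use \eqref{eq:second} at $\sigma$ and \eqref{eq:diss} at $2\sigma$. For $L\ge L_0$ we find
\[
\tn{\Delta_\sigma^2v}\le C\big(L\hat\sigma+\sqrt{L\hat\sigma}\big)X\hat\sigma^\gamma+C\sqrt L\,\hat\sigma+6R_L.
\]
Fix $\kappa\in(0,1)$ and choose $L=\kappa\hat\sigma^{-\nu}$ with $\nu=\gamma(1-\alpha)/\alpha$. The definition of $\gamma$ gives $\nu\le1$ and $1-\nu/2\ge\gamma$. Therefore
\begin{equation}\label{eq:absorb}
\tn{\Delta_\sigma^2v}\le(C\sqrt\kappa X+C_\kappa)\hat\sigma^\gamma,
\end{equation}
where only $C_\kappa$ depends on $\kappa$. If the chosen $L$ is less than $L_0$, then $\hat\sigma>(\kappa/L_0)^{1/\nu}$, and \eqref{eq:absorb} holds because $v$ is bounded.

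We return to first differences by Marchaud's argument \cite[Chapter 2]{DL93}. Choose $J\ge1$ with $1/4<2^J\sigma\le1/2$. On $[0,1/2]$ we have
\[
\Delta_\sigma v=2^{-J}\Delta_{2^J\sigma}v-\sum_{j=0}^{J-1}2^{-j-1}\Delta^2_{2^j\sigma}v.
\]
The same identity for $v(1-\cdot)$ covers the remaining increments. Hence
\[
\tn{\Delta_\sigma v}\le C\sigma+(C\sqrt\kappa X+C_\kappa)\hat\sigma^\gamma\sum_{j\ge0}2^{-j(1-\gamma)}.
\]
For $\sigma>1/4$, boundedness gives $\tn{\Delta_\sigma v}\le C\hat\sigma^\gamma$. Altogether $X\le C\sqrt\kappa X+C_\kappa$, and we choose $\kappa$ so that $C\sqrt\kappa\le1/2$.
\qed
\end{proof}

Taking $z=W=u$ shows that the exact velocity satisfies
\begin{equation}\label{eq:greg}
\tn{\Delta_\sigma g}\le C(\sigma+\tau)^\gamma\qquad(0<\sigma<1).
\end{equation}
We use such bounds through local oscillations. Let $J_k=[t_{k-1},t_{k+2}]\cap[0,1]$ and
\[
\osc_k(\phi)^2=\tau^{-2}\int_{J_k}\int_{J_k}\norm{\phi(t)-\phi(s)}^2\rmd s\,\rmd t.
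\]
The intervals $J_k$ have bounded overlap, so
\begin{equation}\label{eq:osc}
\tau\sum_{k=0}^{K-1}\bE\osc_k(\phi)^2\le C\sup_{0<\sigma\le3\tau}\tn{\Delta_\sigma\phi}^2.
\end{equation}
By Jensen's inequality, two averages of $\phi$ with respect to probability densities on $J_k$ bounded by $2/\tau$ differ by at most $2\osc_k(\phi)$.

\section{Discretization Error}

This section proves the upper bounds for $\cM$. The deterministic bound is attained by the classical three-step Adams--Bashforth method
\begin{equation}\label{eq:ab}
y_{k+1}=y_k-\frac\tau{12}(23v_k-16v_{k-1}+5v_{k-2}),\qquad v_k=F(y_k),
\end{equation}
started with $y_0=u_0$ and $v_{-2}=v_{-1}=v_0$.

\begin{theorem}\label{thm:ab}
Let $F\in\cM$, and let $\hat u$ be the piecewise linear interpolant of the points $y_k$ at the times $t_k$. Then
\[
\max_{0\le t\le1}\norm{\hat u(t)-u(t)}\le C(\tau+\tau^{1/2+\gamma}).
\]
\end{theorem}

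\begin{proof}
Linear growth and the discrete Gr\"onwall inequality give $\norm{v_k}\le C$ for $k<K$. Put
\[
U_k=y_k+\frac\tau{12}(11v_{k-1}-5v_{k-2}),\qquad d_k=v_k-v_{k-1}.
\]
Then $U_{k+1}=U_k-\tau v_k$ and $d_{-1}=d_0=0$. On $I_k$ define $z(t)=y_k$ and $W(t)=U_k-(t-t_k)v_k$. We have $v=V=v_k$ there, and
\begin{equation}\label{eq:zW}
z-W=\Big(t-t_k-\frac\tau2\Big)v_k+\frac\tau{12}\big(d_k+5(d_k-d_{k-1})\big).
\end{equation}
If $\sigma$ is a multiple of $\tau$, it follows that $\tn{\Delta_\sigma(z-W)}\le\tau\tn{\Delta_\sigma v}+2\tau\tn{\Delta_\tau v}$. Thus Lemma \ref{le:reg} applies with the discrete set $\Sigma$. With \eqref{eq:greg} and \eqref{eq:osc}, it yields
\begin{equation}\label{eq:quad}
\sum_{k=0}^{K-1}\big(\norm{d_k}^2+\osc_k(g)^2\big)\le C\tau^{2\gamma-1}.
\end{equation}

We compare $W$ with all the shifted solutions $u(\cdot+s)$, $0\le s\le\tau$. Monotonicity at $z(t)$ and $u(t+s)$ gives
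\[
\frac12\frac{\rmd}{\rmd t}\norm{W(t)-u(t+s)}^2\le\ip{v(t)-g(t+s),z(t)-W(t)}.
\]
Integrate over $[0,t_l]$, where $1\le l\le K-1$, and average over $s$. Both $W(0)-u(s)$ and $u(t_l+s)-u(t_l)$ are $O(\tau)$. With $\tilde g(t)=\tau^{-1}\int_0^\tau g(t+s)\rmd s$, we obtain
\begin{equation}\label{eq:aberr}
\norm{U_l-u(t_l)}^2\le C\tau^2+4\int_0^{t_l}\ip{v-\tilde g,z-W}\rmd t.
\end{equation}

Let $a_k$ be the mean of $\tilde g$ on $I_k$, and let $b_k=\int_0^16\theta(1-\theta)g(t_k+\theta\tau)\rmd\theta$. Since $\tau\tilde g'=\Delta_\tau g$, integration by parts gives
\[
\int_{I_k}\Big(t-t_k-\frac\tau2\Big)\tilde g(t)\,\rmd t=\frac{\tau^2}{12}(b_{k+1}-b_k).
\]
By \eqref{eq:zW}, the integral in \eqref{eq:aberr} is therefore $\tau^2/12$ times
\[
\sum_{k=0}^{l-1}\Big(-\ip{b_{k+1}-b_k,v_k}+\ip{v_k-a_k,d_k+5(d_k-d_{k-1})}\Big).
\]
Sum by parts and use $2\ip{v_k,d_k}=\norm{v_k}^2-\norm{v_{k-1}}^2+\norm{d_k}^2$. Up to bounded boundary terms, this sum equals
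\[
\sum_{k=1}^{l-1}\Big(\ip{b_k-a_k,d_k}+\tfrac12\norm{d_k}^2-5\ip{d_k-(a_k-a_{k-1}),d_{k-1}}\Big).
\]
Both $\norm{b_k-a_k}$ and $\norm{a_k-a_{k-1}}$ are at most $2\osc_k(g)$. So \eqref{eq:quad} and \eqref{eq:aberr} give $\norm{U_l-u(t_l)}^2\le C(\tau^2+\tau^{1+2\gamma})$. Passing from $U_l$ to $y_l$, and from these grid points to all times, adds $O(\tau)$.
\qed
\end{proof}

Randomization removes the term $\tau$. Let $\theta_0,\theta_1,\dots$ be independent and uniform on $[0,1)$. Starting from $U_0=u_0$, $v_{-1}=F(u_0)$, and $q_{-1}=0$, set
\begin{equation}\label{eq:rand}
\begin{aligned}
v_k&=F(U_k-\theta_k\tau v_{k-1}-q_{k-1}),\\
U_{k+1}&=U_k-\tau v_k,\\
q_k&=(1-\theta_k)\tau(v_k-v_{k-1}).
\end{aligned}
\end{equation}
Evaluation at a random intermediate time is the idea of randomized Runge--Kutta methods \cite{KW17}. The correction $q_k$ feeds the mean prediction error into the next step, as in sigma-delta modulation \cite{DD03}.

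\begin{theorem}\label{thm:rand}
Let $F\in\cM$, and let $W$ be the piecewise linear interpolant of the points $U_k$ in \eqref{eq:rand}. Then
\[
\max_{0\le t\le1}\bE\norm{W(t)-u(t)}^2\le C\tau^{1+2\gamma}.
\]
\end{theorem}

\begin{proof}
On $I_k$ define $z(t)=U_k-(t-t_k)v_{k-1}-q_{k-1}$, $v(t)=F(z(t))$, and $V(t)=v_k$. The restrictions of $z$ and $v$ to $I_k$ depend only on $\theta_0,\dots,\theta_{k-1}$. Write $\bE_k$ for expectation conditional on these variables. The discrete Gr\"onwall inequality bounds $z,v,V$ by a constant for every outcome. Consecutive evaluation points are $O(\tau)$ apart, so $d_k=v_k-v_{k-1}$ satisfies $\norm{d_k}\le C\tau^\alpha$.

We apply Lemma \ref{le:reg} with $\Sigma=(0,1)$. Since $v_k=v(t_k+\theta_k\tau)$, inequality \eqref{eq:osc} gives
\[
\tn{v-V}^2\le\tau\sum_k\bE\osc_k(v)^2\le CX^2\tau^{2\gamma}.
\]
Consequently $\tau\sum_k\bE\norm{d_k}^2\le\tn{\Delta_\tau V}^2+C\tau^{1+2\alpha}\le CX^2\tau^{2\gamma}$. As $z-W=(t-t_k)d_k-q_{k-1}$ on $I_k$, we also have $\tn{z-W}\le CX\tau^{1+\gamma}$. Hence \eqref{eq:defect} holds, and $X\le C$.

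On $I_k$ put $Y(t)=U_k-\int_{t_k}^tv$ and
\[
\rho(t)=z(t)-Y(t)=\int_{t_k}^t(v(s)-v_{k-1})\rmd s-q_{k-1}.
\]
The preceding bounds give $\tn\rho\le C\tau^{1+\gamma}$, and the definition of $q_k$ gives
\begin{equation}\label{eq:feedback}
\int_{I_k}\rho\,\rmd t=\tau(\bE_kq_k-q_{k-1}).
\end{equation}
Let $w=v-g$, let $\bar w_k$ be its mean on $I_k$, and let $E_k=\norm{U_k-u(t_k)}$. Monotonicity yields $\frac12\frac{\rmd}{\rmd t}\norm{Y-u}^2\le\ip{w,\rho}$ on $I_k$. Moreover, $\bE_kU_{k+1}$ is the left limit of $Y$ at $t_{k+1}$, and the conditional variance of $U_{k+1}$ is at most $\tau^2\osc_k(v)^2$. With \eqref{eq:feedback}, we obtain
\begin{align*}
\bE E_{k+1}^2\le{}&\bE E_k^2+\tau^2\bE\osc_k(v)^2+2\bE\int_{I_k}\ip{w-\bar w_k,\rho}\rmd t\\
&+2\tau\bE\ip{\bar w_k,q_k-q_{k-1}}.
\end{align*}

Sum over $k<l$. By $X\le C$, \eqref{eq:greg}, and \eqref{eq:osc}, we have $\tau\sum_k\bE\osc_k(w)^2\le C\tau^{2\gamma}$. Thus the variance terms and the integrals contribute at most $C\tau^{1+2\gamma}$. The last terms sum to
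\[
2\tau\bE\ip{\bar w_{l-1},q_{l-1}}-2\tau\sum_{k=1}^{l-1}\bE\ip{\bar w_k-\bar w_{k-1},q_{k-1}}.
\]
The second part is again $O(\tau^{1+2\gamma})$, because $\tau\sum_k\bE\norm{q_k}^2\le C\tau^{2+2\gamma}$. For the first part, H\"older continuity gives $\norm{\bar w_{l-1}}\le C(E_l+\tau)^\alpha\le C\tau^\alpha(1+E_l/\tau)$. Since $\norm{q_{l-1}}\le C\tau^{1+\alpha}$, this part is at most $\frac12\bE E_l^2+C\tau^{2+2\alpha}$. As $2+2\alpha\ge1+2\gamma$, we conclude that $\bE E_l^2\le C\tau^{1+2\gamma}$. Finally, $u$ differs from its own linear interpolant by $O(\tau^{1+\alpha})$.
\qed
\end{proof}

\section{A Refined Result for Gradient Flows}

Now let $F=\nabla f\in\cG$, and write $D(x,y)=f(x)-f(y)-\ip{\nabla f(y),x-y}$. Integrating \eqref{eq:lip}, with $L/2$ in place of $L$, gives the inexact smoothness inequality of \cite{DGN14,Nes15}. For $L\ge2L_0$,
\begin{equation}\label{eq:inexact}
0\le D(x,y)\le\frac L2\norm{x-y}^2+\eta_L,\qquad\eta_L=CL^{-(1+\alpha)/(1-\alpha)}.
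\end{equation}
We first examine the two Euler methods. The first assertion below, and the method of proof, are from \cite{NSV00}. The second assertion shows that gradient descent itself is optimal among deterministic algorithms on $\cG$ when $\alpha\ge1/3$.

\begin{lemma}\label{le:euler}
Let $W$ be the piecewise linear interpolant of points $P_k$, with $P_0=u_0$.
\begin{enumerate}
\item If $P_{k+1}=P_k-\tau w_k$, where $w_k=\nabla f(P_{k+1})$ for $k\ge-1$, then $\norm{W-u}\le M\tau$ on $[0,1]$ and $\sum_{k\ge0}\norm{w_k-w_{k-1}}^2\le M^2$.
\item If $P_{k+1}=P_k-\tau\nabla f(P_k)$ and $2L_0\tau\le1$, then $\norm{W-u}\le C(\tau+\tau^{(1+\alpha)/(2-2\alpha)})$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $B_k=\ip{\nabla f(P_{k+1})-\nabla f(P_k),P_{k+1}-P_k}\ge0$. On $I_k$ we have $W'=-\nabla f(x)$, where $x$ is $P_k$ or $P_{k+1}$. By convexity,
\[
\frac12\frac{\rmd}{\rmd t}\norm{W-u}^2=D(W,x)-D(W,u)-D(u,x)\le B_k.
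\]
Thus $\norm{W-u}^2\le2\tau\sum_{k<K}B_k$. In the first case,
\[
2B_k=\tau\big(\norm{w_{k-1}}^2-\norm{w_k}^2-\norm{w_k-w_{k-1}}^2\big),
\]
and both claims follow by summation.

For any $x,y$ and $d=\nabla f(x)-\nabla f(y)$, inequality \eqref{eq:inexact} gives
\[
0\le D(x-d/L,y)\le D(x,y)-\norm d^2/(2L)+\eta_L.
\]
Exchanging $x,y$ and adding yields $\norm d^2\le L(\ip{d,x-y}+2\eta_L)$. In the second case, put $v_k=\nabla f(P_k)$ and $L=1/\tau$. Then
\begin{align*}
2B_k&=\tau\big(\norm{v_k}^2-\norm{v_{k+1}}^2+\norm{v_{k+1}-v_k}^2\big)\\
&\le\tau\big(\norm{v_k}^2-\norm{v_{k+1}}^2\big)+B_k+2\eta_L.
\end{align*}
Hence $\norm{W-u}^2\le2M^2\tau^2+4\eta_L$.
\qed
\end{proof}

For $\alpha<1/3$ we approximate each backward Euler step by $m$ steps of the accelerated method of similar triangles \cite{GN18}. The inexact step is of the hybrid proximal type \cite{SS99}. Explicit stabilized integrators pursue a related aim for quadratics and their perturbations \cite{EVVZ18}. A warm start lets us avoid any logarithmic loss.

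Fix $m\ge1$, and set
\[
L=\frac{m^2}{96\tau},\qquad a_i=\frac i{2L},\qquad A_i=\frac{i(i+1)}{4L}.
\]
Let $U_0=u_0$ and $v_{-1}=\nabla f(u_0)$. At step $k$, put $q(x)=\norm{x-U_k}^2/(2\tau)$ and $y_0=z_0=U_k-\tau v_{k-1}$. For $i=1,\dots,m$, compute
\begin{align*}
x_i&=(A_{i-1}y_{i-1}+a_iz_{i-1})/A_i,\\
z_i&=\operatorname*{argmin}_x\psi_i(x),\qquad\psi_i(x)=\tfrac12\norm{x-z_0}^2+\sum_{j=1}^ia_j\big(\ell_j(x)+q(x)\big),\\
y_i&=(A_{i-1}y_{i-1}+a_iz_i)/A_i,
\end{align*}
where $\ell_j$ is the linearization of $f$ at $x_j$. Then set
\begin{equation}\label{eq:acc}
v_k=A_m^{-1}\sum_{j=1}^ma_j\nabla f(x_j),\qquad U_{k+1}=U_k-\tau v_k.
\end{equation}
Each $z_i$ is explicit, and the method uses $Km+1$ gradients in total.

\begin{theorem}\label{thm:acc}
Let $F\in\cG$, $\alpha\le1/3$, and $m=\lceil\tau^{-(1-3\alpha)/(1+3\alpha)}\rceil$. Suppose that $\tau$ is small enough that $L\ge2L_0$. Then method \eqref{eq:acc} uses $O(\tau^{-2/(1+3\alpha)})$ gradients, and its piecewise linear interpolant is within $C\tau$ of $u$ on $[0,1]$.
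\end{theorem}

\begin{proof}
Fix $k$. We first show that
\begin{equation}\label{eq:estseq}
A_i(f+q)(y_i)\le\min\psi_i+\eta_L\sum_{j\le i}A_j.
\end{equation}
This holds for $i=0$. The induction hypothesis, the strong convexity of $\psi_{i-1}$, and $f\ge\ell_i$ give
\begin{align*}
\min\psi_i+\eta_L\sum_{j<i}A_j
&\ge A_{i-1}(\ell_i+q)(y_{i-1})+a_i(\ell_i+q)(z_i)+\tfrac12\norm{z_i-z_{i-1}}^2\\
&\ge A_i\Big((\ell_i+q)(y_i)+\frac{A_i}{2a_i^2}\norm{y_i-x_i}^2\Big).
\end{align*}
Since $A_i\ge La_i^2$, inequality \eqref{eq:inexact} proves \eqref{eq:estseq}.

Let $y=y_m$ and $\ell=A_m^{-1}\sum_ja_j\ell_j$. The affine function $\ell\le f$ has slope $v_k$, and $U_{k+1}$ minimizes $\ell+q$. Use $\min\psi_m\le\psi_m(U_{k+1})$ and $A_m\ge24\tau$ in \eqref{eq:estseq} to get
\begin{equation}\label{eq:gap}
f(y)-\ell(y)+\frac{\norm{y-U_{k+1}}^2}{2\tau}\le\frac\tau{48}\norm{v_k-v_{k-1}}^2+m\eta_L.
\end{equation}

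Let $P_k,w_k$ be the backward Euler sequences of Lemma \ref{le:euler}. Put $E_k=\norm{U_k-P_k}$ and $d_k=v_k-w_k$, so that $d_{-1}=0$. Convexity and $\ell\le f$ give $\ip{d_k,y-P_{k+1}}\ge\ell(y)-f(y)$. Hence, by \eqref{eq:gap},
\begin{align*}
E_{k+1}^2-E_k^2
&=-2\tau\ip{d_k,U_{k+1}-P_{k+1}}-\tau^2\norm{d_k}^2\\
&\le2\tau(f(y)-\ell(y))+2\norm{y-U_{k+1}}^2-\tfrac12\tau^2\norm{d_k}^2\\
&\le\tfrac1{12}\tau^2\norm{v_k-v_{k-1}}^2-\tfrac12\tau^2\norm{d_k}^2+4\tau m\eta_L\\
&\le\tfrac14\tau^2\big(\norm{w_k-w_{k-1}}^2+\norm{d_{k-1}}^2-\norm{d_k}^2\big)+4\tau m\eta_L.
\end{align*}
Summation gives $E_k^2\le M^2\tau^2/4+4m\eta_L$ for $k\le K$. By the choice of $m$,
\[
m\eta_L\le Cm^{-(1+3\alpha)/(1-\alpha)}\tau^{(1+\alpha)/(1-\alpha)}\le C\tau^2.
\]
The error bound for the backward Euler method completes the proof.
\qed
\end{proof}

\section{Lower Complexity Bounds}

It suffices to construct hard fields of the form $F(x)=\mu x+F_0(x)$, where $F_0$ is monotone, globally $\alpha$-H\"older continuous with constant $C$, and satisfies $\norm{F_0(0)}\le C$. We call such an $F_0$ \emph{admissible}. Indeed, replacing $F_0(x)$ by $aF_0(x/a)$ multiplies the trajectory and $F_0(0)$ by $a$, and the H\"older constant by $a^{1-\alpha}$. Since $\mu\delta^{1-\alpha}<\beta$, a small fixed $a$ places $F$ in $\cM$, and in $\cG$ if $F_0$ is a gradient.

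We write $x=(s,y)$, where the scalar $s$ serves as a clock. Let $b$ be a convex function with
\[
b'(s)=20\min\{s_+,1\}-25-\mu.
\]
For an integer $K\ge1$, divide $[0,1)$ into $K$ half-open \emph{windows} of length $h=1/K$. Let $\chi_j(s)=h^2\sin^2(\pi s/h)$ on the $j$th window and $\chi_j=0$ elsewhere. Then $|\chi_j'|\le\pi h$ and $|\chi_j''|\le2\pi^2<20$, so $b+\chi_j$ is convex.

Along every trajectory below, $|s'+\mu s+b'(s)|\le\pi$. This implies $1\le s'\le29+\mu$ whenever $0\le s\le1$. Thus the trajectory crosses each window exactly once by time $1$. It spends time at most $h$ in the window, and at least $ch$ in its middle half, where $\chi_j\ge h^2/2$.

\begin{theorem}\label{thm:lowdet}
Every deterministic algorithm with $N$ evaluations has error at least $c/N$ at time $1$ for some $F\in\cG$ with $n=2$.
\end{theorem}

\begin{proof}
Take $K=2N$. Let $\phi$ be smooth and supported in $[-2,2]$, with $\phi(t)=t$ on $[-1,1]$. Let $\tilde b'(y)$ be the projection of $y$ onto $[-2,2]$. Run the algorithm on
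\[
f(s,y)=\frac\mu2(s^2+y^2)+b(s)+\tilde b(y).
\]
At least $N$ windows contain the first coordinate of no evaluation point. Let $\chi$ be the sum of the corresponding $\chi_j$, and put $f_\pm=f\pm\kappa\chi(s)\phi(y/h)$. For a small absolute constant $\kappa\in(0,1)$, the perturbation has a $1$-Lipschitz gradient. It is supported where the Hessian of $b+\tilde b$ is at least the identity. Hence $\nabla f_\pm(x)-\mu x$ is admissible.

The algorithm returns the same answer for $f_+$ and $f_-$. While $|y|\le h$, their flows satisfy $y'=-(1+\mu)y\mp\kappa\chi(s)/h$. This keeps $|y|\le\kappa h$ on $[0,1]$. Since $\int_0^1\chi(s(t))\rmd t\ge ch^2$, the two values of $y(1)$ have opposite signs and absolute value at least $ch$.
\qed
\end{proof}

The remaining bounds build on the maximum of linear functions used by Nemirovski and Yudin \cite{NY83} and on its smoothed versions \cite{GN15}. A norm term neutralizes distant evaluation points, as in \cite{DG20}. We add two devices. The windows force an algorithm to solve $K$ problems separately. A triangular matrix enforces the order in which directions are discovered at a smaller cost in smoothness than the usual offsets.

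Let $y$ consist of $P$ blocks in $\bR^d$. For $1\le i\le P$, let $a_i$ be one of the $d$ coordinate vectors of the $i$th block. Define the \emph{scores}
\[
\zeta_0(x)=G\Big(\sqrt{1+\norm y^2}-2\Big),\qquad
\zeta_i(x)=c_i(s)+G\ip{a_i,y}\quad(1\le i\le P).
\]
Let $\Pi=\{p\in\bR^{P+1}:p\ge0,\ \sum_ip_i\le1\}$, with coordinates indexed from $0$. Let $p=p(x)\in\Pi$ solve
\begin{equation}\label{eq:vi}
\ip{\zeta(x)-Qp,p'-p}\le0\qquad\text{for all }p'\in\Pi,
\end{equation}
and, regarding $b$ as a function of $x$, define
\begin{equation}\label{eq:hard}
F_0(x)=\nabla b(x)+\sum_{i=0}^Pp_i(x)\nabla\zeta_i(x).
\end{equation}

We use three choices of the data. In the first two, $P=Km$, and the indices $i\ge1$ are identified with pairs $(j,l)$, where $j$ is a window and $1\le l\le m$. We set
\[
\lambda=\frac{h^2}{8m},\qquad Q=\lambda I,\qquad c_{(j,l)}(s)=\chi_j(s)-2l\lambda,
\]
with the following parameters.
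\begin{enumerate}
\item[(A)] For $\alpha\le1/3$, take $m=\lceil h^{-(1-3\alpha)/(1+3\alpha)}\rceil$ and $G=\sqrt{mh}$.
\item[(B)] For $\alpha\ge1/3$, take $m=1$ and $G=h^{2\alpha/(1+\alpha)}$.
\end{enumerate}
The third choice does not use windows.
\begin{enumerate}
\item[(C)] For any $P\ge1$, take $G=P^{-\alpha/(1-\alpha)}$, $\lambda=G^2/P$, $c_i=\lambda(1-i/(2P))$, and $(Qp)_i=\lambda\sum_{j\le i}p_j$.
\end{enumerate}
In all three cases, direct substitution gives
\begin{equation}\label{eq:par}
\lambda\le G^2\le1,\qquad G^{1+\alpha}\le C\lambda^\alpha.
\end{equation}

Since $\ip{Qp,p}\ge\lambda\norm p^2/2$ on $\bR^{P+1}$, problem \eqref{eq:vi} has a unique solution, and so does its restriction to any face of $\Pi$. The solution has a multiplier $\nu\ge0$, which vanishes if $\sum_ip_i<1$, such that $\zeta_i\le(Qp)_i+\nu$, with equality when $p_i>0$. As $\lambda p_i\le(Qp)_i\le\lambda\sum_jp_j$, we obtain the following rules.
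\begin{enumerate}
\item[(R1)] If $\zeta_i\le0$, or if $\zeta_i<\zeta_j-\lambda$ for some $j$, then $p_i=0$.
\item[(R2)] In case (C), if $\zeta_i<\zeta_j$ for some $j<i$, then $p_i=0$. This uses $(Qp)_j\le(Qp)_i$.
\item[(R3)] We have $\sum_ip_i\ge\min\{1,\max_i\zeta_i/\lambda\}$.
\end{enumerate}

\begin{lemma}\label{le:adm}
The field \eqref{eq:hard} is admissible. In cases (A) and (B) it is the gradient of $b+\max_{p\in\Pi}\{\ip{p,\zeta}-\lambda\norm p^2/2\}$.
\end{lemma}

\begin{proof}
Let $\zeta,p$ and $\tilde\zeta,\tilde p$ correspond to $x$ and $\tilde x$. By \eqref{eq:vi},
\begin{equation}\label{eq:coco}
\langle\zeta-\tilde\zeta,p-\tilde p\rangle\ge\frac\lambda2\norm{p-\tilde p}^2.
\end{equation}
For fixed $p\in\Pi$, the function $b+\sum_ip_i\zeta_i$ is convex. Its gradient inequality at $x$, added to the corresponding one for $\tilde p$ at $\tilde x$, gives
\[
\ip{F_0(x)-F_0(\tilde x),x-\tilde x}\ge\langle\zeta-\tilde\zeta,p-\tilde p\rangle\ge0.
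\]

The Jacobian of $\zeta$ has operator norm at most $CG$. Here we use the orthonormality of the $a_i$ and, in cases (A) and (B), the bound $\norm{\partial_s\zeta}\le\pi h\sqrt m\le\pi G$. Each $\nabla\zeta_i$ is $C$-Lipschitz. By \eqref{eq:coco} and $\lambda\le G^2$, the sum in \eqref{eq:hard} is thus bounded by $CG$ and is $CG^2/\lambda$-Lipschitz. Its H\"older constant is at most $CG^{1-\alpha}(G^2/\lambda)^\alpha\le C$, by \eqref{eq:par}. The function $b'$ is bounded and Lipschitz, so $F_0$ is admissible. The last assertion follows from Danskin's theorem.
\qed
\end{proof}

\begin{lemma}\label{le:traj}
The flow of $\mu x+F_0(x)$ from the origin satisfies $y(1)=-\sum_{i=1}^P\xi_ia_i$, where the numbers $\xi_i$ do not depend on the choice of the $a_i$, and
\[
0\le\xi_i\le G/P,\qquad\sum_{i=1}^P\xi_i\ge c_*G.
\]
The constant $c_*>0$ depends only on $\mu$.
\end{lemma}

\begin{proof}
Since $\norm{y'+\mu y}\le G$, we have $\norm y\le1$ on $[0,1]$. Thus $\zeta_0<0$ and $p_0=0$. It follows that $y(t)=-\sum_i\xi_i(t)a_i$, where $w_i=G\xi_i$ satisfies
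\[
w_i'=G^2p_i-\mu w_i,\qquad w_i(0)=0,\qquad\zeta_i=c_i(s)-w_i.
\]
The system for $s$ and the $w_i$ does not involve the $a_i$. We have $w_i(1)\ge e^{-\mu}w_i(t)\ge0$ for $t\le1$, and (R1) gives $w_i\le\max_sc_i(s)$.

Consider cases (A) and (B), and put $w_*=G^2/P=G^2h/m$. Note that $w_*\le h^2$. By (R1), $p_{(j,l)}$ vanishes outside the $j$th window. Hence $w_i\le\min\{h^2,G^2h\}$, and this minimum equals $w_*$ in both cases. Let $\bar w_j$ be the mean of $w_{(j,l)}$ over $l$. Suppose that $\bar w_j\le h^2/8$ throughout the middle half of the $j$th window. Then $\max_l\zeta_{(j,l)}\ge h^2/2-h^2/4-h^2/8\ge\lambda$ there, and (R3) gives $\sum_lp_{(j,l)}=1$ for a time at least $ch$. Thus $\bar w_j(1)\ge ce^{-\mu}w_*$. Otherwise $\bar w_j(1)\ge e^{-\mu}h^2/8$. In either event $\bar w_j(1)\ge c_*w_*$, which proves the claim.

In case (C) we have $w_i\le\lambda=G^2/P$. Let $\bar w$ be the mean of all the $w_i$. If $\bar w\le\lambda/4$ on $[0,1]$, then $\max_i\zeta_i\ge\lambda/4$, and (R3) gives $\sum_ip_i\ge1/4$ on $[0,1]$. Hence $\bar w(1)\ge e^{-\mu}\lambda/4$. The same bound holds if $\bar w$ exceeds $\lambda/4$ at some time.
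\qed
\end{proof}

\begin{theorem}\label{thm:lowran}
In each of the cases (A), (B), and (C), suppose that $P\ge2N/c_*$ and that $d$ is sufficiently large. For every randomized algorithm with $N$ evaluations, there is a choice of the $a_i$ such that
\[
\big(\bE\norm{\hat u(1)-u(1)}^2\big)^{1/2}\ge cG/\sqrt P.
\]
\end{theorem}

\begin{proof}
We show that each evaluation reveals at most one of the $a_i$. Given $x=(s,y)$ and $S\subset\{1,\dots,P\}$, form $S^+$ by adding at most one index to $S$. In cases (A) and (B), add the pair $(j,l)\notin S$ with the least $l$, where $j$ is the window containing $s$. In case (C), add the least index outside $S$. If there is no such index, let $S^+=S$.

Put $R=4+4/G$ and $\theta=\lambda/(8PGR)\le1/2$. We claim that
\begin{equation}\label{eq:small}
|\ip{a_i,y}|\le\theta\norm y\qquad\text{for all }i\notin S
\end{equation}
implies $p_i(x)=0$ for all $i\ge1$ outside $S^+$. If $\norm y>R$, then $\zeta_0-\zeta_i\ge G(\norm y/2-2)-1>\lambda$, and (R1) applies. If $\norm y\le R$, then $|\zeta_i-c_i(s)|\le\lambda/(8P)$ for all $i\ge1$ outside $S$. In cases (A) and (B), an index outside $S^+$ then has either a negative score or a score more than $\lambda$ below that of the added index. Again (R1) applies. In case (C), consecutive $c_i$ differ by $\lambda/(2P)$, and (R2) applies. This proves the claim.

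Under \eqref{eq:small}, $p(x)$ is therefore the solution of \eqref{eq:vi} on the face indexed by $S^+\cup\{0\}$. So $F(x)$, and $f(x)$ in the gradient cases, can be computed from $x$ and $(a_i)_{i\in S^+}$.

Choose the $a_i$ independently and uniformly, and fix the seed of the algorithm. Define an \emph{ideal run} as follows. Start with $S=\emptyset$. At each evaluation, replace $S$ by $S^+$ and answer using the face indexed by $S^+\cup\{0\}$, whether or not \eqref{eq:small} holds. The added index is determined by the past. Hence, conditional on the vectors revealed so far, the others remain independent and uniform. By Markov's inequality, summed over the blocks, \eqref{eq:small} fails at a given evaluation with probability at most $1/(d\theta^2)$. The actual and ideal runs thus agree except with probability $N/(d\theta^2)$.

At the end of the ideal run, $|S|\le N$. For $i\notin S$, the $d$ possible values of the $i$th block of $y(1)$ are at mutual distance $\sqrt2\,\xi_i$. The corresponding block of the output is at distance less than $\xi_i/2$ from at most one of them. Except with probability $P/d$, Lemma \ref{le:traj} therefore gives
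\[
\norm{\hat u(1)-u(1)}^2\ge\frac14\sum_{i\notin S}\xi_i^2
\ge\frac1{4P}\Big(c_*G-\frac{NG}P\Big)^2\ge\frac{c_*^2G^2}{16P}.
\]
Take $d\ge2(N\theta^{-2}+P)$, so that this bound holds for the actual run with probability at least $1/2$. Averaging over the seed completes the proof.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
Theorems \ref{thm:ab} and \ref{thm:rand} give the orders $\min\{1,1/2+\gamma\}$ and $1/2+\gamma$ on $\cM$, and hence on $\cG$. Here
\[
\frac12+\gamma=\frac{1+\alpha}{2-2\alpha}\quad\text{if }\alpha\le\frac13,\qquad
\frac12+\gamma=\frac{1+5\alpha}{2+2\alpha}\quad\text{if }\alpha\ge\frac13.
\]
Theorem \ref{thm:acc} gives the order $(1+3\alpha)/2$ on $\cG$ for $\alpha\le1/3$. Bounded values of $N$ are covered by the output $\hat u=u_0$. This proves all the upper bounds.

For the lower bounds, choose the smallest available $P\ge2N/c_*$, so that $P\le CN$. The quantity $G/\sqrt P$ is at least
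\[
P^{-(1+3\alpha)/2},\qquad P^{-(1+5\alpha)/(2+2\alpha)},\qquad P^{-(1+\alpha)/(2-2\alpha)}
\]
in cases (A), (B), and (C), respectively. Since $\cG\subset\cM$, Lemma \ref{le:adm} and Theorem \ref{thm:lowran} give all the randomized entries, as well as the deterministic entries for $\alpha\le1/3$. Theorem \ref{thm:lowdet} gives the deterministic entries for $\alpha\ge1/3$.
\qed
\end{proof}

\section{Conclusion}

We have found the minimal error, up to constant factors, for computing gradient flows and monotone flows with locally $\alpha$-H\"older continuous fields. All four orders equal one at $\alpha=1/3$. Above this exponent, randomization improves the order and a potential does not. Below it, a potential improves the order and randomization does not. For general monotone fields, the three-step Adams--Bashforth method is optimal among deterministic algorithms for every $\alpha\in(0,1)$, and it needs no knowledge of $\alpha$.

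Except for Theorem \ref{thm:lowdet}, our lower bounds use a dimension that grows polynomially with $N$. We have not determined the remaining orders in a fixed dimension, nor the sharp dependence of the constants on $\beta$ and $T$.

\end{document}
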